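\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PSV}{\mathrm{PSV}_{a,p}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\rad}{\operatorname{rad}}

\begin{document}

\title{\bf\Large Sharp Sample Complexity of Two-Parameter\\ Power-Scale Variation Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\begin{minipage}{13.5cm}\small
\textbf{Abstract}\quad In this article, we determine how many Gaussian measurements the power-scale variation ($\PSV$) minimization needs to recover gradient-sparse images, as a function of both the scale $a$ and the exponent $p$. The main novelties are: (i) one formula gives the answer in every dimension, with upper and lower bounds that match up to constants independent of $a$ and $p$, (ii) for signals of length $N$ with $s$ jumps, the exponent turns the $\sqrt{sN}$ barrier of total variation into $s^{1-p/2}N^{p/2}$, (iii) for planar images, we characterize the pairs $(a,p)$ for which $O(s\log(N^2/s))$ measurements suffice, (iv) for separated jumps and fixed $p<1$, the dependence on $a$ is not monotone: order $s$ measurements suffice when $a$ is very small or very large, whereas $a=1$ needs order $s\log(N/s)/\log\log(N/s)$.

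\smallskip
2020 \emph{Mathematics Subject Classification}. Primary 94A08; Secondary 90C26, 60G15.

\emph{Key words and phrases}. power-scale variation, sample complexity, Gaussian width, matching pursuit.
\end{minipage}\end{center}

\tableofcontents

\section{Introduction}

The total variation (TV) model of Rudin, Osher, and Fatemi \cite{ROF} charges a jump in proportion to its height. Its nonconvex variants charge large jumps less, in the hope of recovering an image from fewer data. Li, Chen, Ge, Huo, and Yang \cite{PSV} recently placed two such variants in one family. We study how many measurements each member of this family needs.

\subsection{Gradient-Sparse Recovery from Gaussian Measurements}

Let $N$ be a power of $2$, $\Omega:=\{1,\ldots,N\}^d$, and $n:=N^d$. The gradient $\nabla X$ of an image $X\in\R^\Omega$ lists the differences $X_{i+e_j}-X_i$ over the edges of $\Omega$. Throughout, $\Phi$ is an $m\times n$ matrix with independent standard Gaussian entries.

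Cai and Xu \cite{CX} asked when the TV minimization recovers from $\Phi X$ every $X$ with $\|\nabla X\|_0\le s$. For $d=1$, they placed the required $m$ between the orders $\sqrt{sN}$ and $\sqrt{sN}\log N$. They also showed that order $s\log^3N$ suffices for $d=2$ and order $s\log N$ for $d\ge3$. One signal with separated jumps needs only $s$ times a polylogarithmic factor; see Genzel, M\"arz, and Seidel \cite{GMS} and the related tangent cone estimates in \cite{GLCS}.

For sparse vectors, the $\ell_p$ minimization needs order $s[1+p\log(n/s)]$ measurements, by Chartrand and Staneva \cite{CS} and Foucart, Pajor, Rauhut, and Ullrich \cite{FPRU}. This does not carry over to sparse gradients, because $\nabla$ is badly conditioned.

\subsection{Motivations}

For $a\in(0,\infty)$ and $p\in(0,1]$, let
$$\rho_{a,p}(t):=\frac{(a+1)|t|^p}{a+|t|^p}\quad\text{and}\quad\rho_{\infty,p}(t):=|t|^p.$$
The anisotropic \emph{power-scale variation} $\|X\|_{\PSV}$ of \cite{PSV} is the sum of $\rho_{a,p}((\nabla X)_e)$ over all edges $e$. The isotropic one sums, over all pixels, $\rho_{a,p}$ of the Euclidean norm of the differences starting at that pixel. The case $a=\infty$ is the $p$-th power total variation TV$_p$, and the case $p=1$ is the transformed total variation (TTV) of \cite{HCGN}. We consider
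\begin{equation}\label{prob}
\min_{Z\in\R^\Omega}\|Z\|_{\PSV}\quad\text{subject to}\ \ \Phi Z=\Phi X.
\end{equation}

The experiments in \cite{PSV} suggest that $a$ and $p$ act differently. The guarantees there, which follow Needell and Ward \cite{NW} in using operators adapted to the gradient, show no benefit from a finite $a$. For $p=1$, for instance, they require $\delta_{2s}<(2+1/a)^{-1/2}$, which becomes harder to satisfy as $a$ decreases. This leads to our question: \emph{how many measurements does each parameter save, and how do the two savings combine?}

Since $a$ is a scale, it has to be compared with the height of the jumps. For $\tau\in[0,\infty)$, let $\mathcal X_{s,\tau}$ be the set of images whose gradient has at most $s$ nonzero entries, each of modulus at least $\tau$. For integer-valued images one can take $\tau=1$.

\subsection{Contributions}

Define
$$L:=\log\frac ns,\qquad\alpha:=\frac a{a+\tau^p},\qquad\Lambda:=\min\Big\{L,\frac1{1-p}\Big\},$$
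with $\alpha:=1$ if $a=\infty$ and $\Lambda:=L$ if $p=1$. We prove that the number of measurements needed by \eqref{prob} on $\mathcal X_{s,\tau}$ has order
\begin{equation}\label{law}
\mathfrak M:=s\left[1+\frac{pL}{\log(1+pL/R_d)}\right],\qquad
R_d:=\begin{cases}\alpha(N/s)^{p/2}&\text{if }d=1,\\
\alpha pL+\alpha^2\Lambda^{3/2}&\text{if }d=2,\\
\alpha pL&\text{if }d\ge3.\end{cases}
\end{equation}
The main novelties are as follows.
\begin{itemize}
\item[(i)] The constants depend only on $d$. The result covers both versions of $\PSV$, allows noise, and needs no normalization of the image. To our knowledge, no matching bounds were known for a nonconvex member of this family.
\item[(ii)] For $d=1$, the exponent changes the power of $N$, whereas a fixed scale changes only a constant factor.
\item[(iii)] For $d=2$, either parameter can replace the other: $O(sL)$ measurements suffice exactly when $\alpha^2\Lambda^{3/2}\lesssim L$.
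\item[(iv)] For a binary signal with separated jumps and fixed $p<1$, the order is instead
$$s\left[1+\frac{L}{(a+1)\log(1+L/a)}\right].$$
Thus saturation can cost an unbounded factor in comparison with TV$_p$.
\end{itemize}

The proofs borrow several ideas. The planar exponent $3/2$ comes from the lattice animal theorem of Ding and Wirth \cite{DW}, which is related to the matching theorem of Leighton and Shor \cite{LS}; its connection with the dual TV norm is recorded in \cite{Note}. We also use adaptive bisection as in Birman and Solomyak \cite{BS}, a greedy choice from independent batches as in \cite{VST}, and variants of the quotient property of Gaussian matrices \cite{Woj}.

\subsection{Organization and Notation}

Section \ref{s2} proves the law \eqref{law}, Section \ref{s3} treats separated jumps, and Section \ref{s4} concludes.

We write $\rho:=\rho_{a,p}$, $P(G):=\sum_e\rho(G_e)$, and $\mu:=m/s$. For a bounded set $\mathcal R$, let $\rad(\mathcal R):=\sup_{z\in\mathcal R}\|z\|_2$ and $\omega(\mathcal R):=\E\sup_{z\in\mathcal R}\langle g,z\rangle$, where $g$ always denotes a standard Gaussian vector. All balls are Euclidean. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ in Section \ref{s2} and only on $p$ in Section \ref{s3}.

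\section{Sample Complexity of $\PSV$ Minimization}\label{s2}

Subsection \ref{pre} collects the tools and Subsection \ref{res} states the result. Its two halves are proved in Subsections \ref{up} and \ref{low}.

\subsection{Preliminaries}\label{pre}

Let $\alpha_a:=a/(a+1)$ and $\alpha_\infty:=1$, so that $\rho(t)=|t|^p/[\alpha_a+(1-\alpha_a)|t|^p]$. On $[0,\infty)$ this function is increasing, concave, and hence subadditive. Moreover, $\rho(1)=1$, $\rho(t)\ge|t|^p$ for $|t|\le1$, and
\begin{gather}
\tfrac12\min\{1,|t|^p/\alpha_a\}\le\rho(t)\le\min\{|t|^p/\alpha_a,\ 1+|t|\},\label{rho}\\
\rho_{a,p}(\theta t)=\rho_{a,p}(\theta)\,\rho_{a/\theta^p,p}(t),\quad\forall\,\theta>0.\label{scale}
\end{gather}
By \eqref{scale}, any $\tau>0$ can be reduced to $\tau=1$ without changing $\alpha$, and then $\alpha=\alpha_a$.

\begin{lemma}\label{psi}
For $x\ge0$ and $R>0$, let $\Psi(x,R):=x/\log(1+x/R)$, with $\Psi(0,R):=R$. Then $\Psi$ is increasing and subadditive in $R$, and $R\le\Psi\le R+x$. For any $K>0$,
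\begin{enumerate}
\item[\rm(i)] if $\mu\ge2K\Psi(x,R)$, then $Re^{Kx/\mu}\le\mu/K$;
\item[\rm(ii)] if $\mu\le\Psi(x,R)/K$, then $\mu e^{-x/(K\mu)}\le R/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y:=x/R$. Then $e^{x/\Psi}=1+y$, while $\Psi/R=y/\log(1+y)$ increases with $y$ and lies between $\sqrt{1+y}$ and $1+y$. All the assertions follow.
\end{proof}

We next recall four known results. Part (i) is the Chevet--Gordon inequality \cite{Gor}, (ii) follows from \cite[Proposition 10.4]{HMT}, (iii) is the theorem of \cite{CDPX} in the discrete form given in \cite{NW}, and (iv) is from \cite{DW}.

\begin{lemma}\label{known}
\begin{enumerate}
\item[\rm(i)] For any bounded $\mathcal R\subset\R^\Omega$,
$$\E\sup_{z\in\mathcal R}\|\Phi z\|_2\le\omega(\mathcal R)+\sqrt m\rad(\mathcal R),\qquad
\E\inf_{\|\xi\|_2=1}\sup_{z\in\mathcal R}\langle\xi,\Phi z\rangle\ge\omega(\mathcal R)-\sqrt m\rad(\mathcal R).$$
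Both random variables are $\rad(\mathcal R)$-Lipschitz functions of $\Phi$.
\item[\rm(ii)] Let $m\ge8$, $t\ge1$, and let $V$ be a subspace with $\dim V\le m/2$. With probability at least $1-t^{-m/2}$, $\|\Phi v\|_2\ge\sqrt m\|v\|_2/(2et)$ for all $v\in V$.
\item[\rm(iii)] If $d=2$ and $w$ has mean zero, its $j$-th largest orthonormal Haar coefficient has modulus at most $C\|\nabla w\|_1/j$.
\item[\rm(iv)] For $S\subset\mathbb Z^2$, let $\partial S$ be the set of edges with exactly one end in $S$. For $r\ge3$,
$$\E\max_S\frac{\sum_{i\in S}g_i}{|\partial S|}\asymp(\log r)^{3/4},$$
where $S$ runs over the connected subsets of $\{-r,\ldots,r\}^2$ containing the origin.
\end{enumerate}
\end{lemma}

Each ratio in (iv) has variance $|S|/|\partial S|^2\le1/16$.

\begin{lemma}\label{plane}
Let $f$ be a function on an $\ell\times\ell$ or $\ell\times2\ell$ rectangle $D$, with median $f_0$ and mean $\bar f$. Take its gradient inside $D$. Then
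$$\|f-f_0\|_1\le4\min\{\ell,\|\nabla f\|_0\}\,\|\nabla f\|_1.$$
If $D$ is a square, then $\|g\|_*:=\sup\{\langle g,f-\bar f\rangle:\|\nabla f\|_1\le1\}$ is $2$-Lipschitz and $\E\|g\|_*\lesssim[\log(2\ell)]^{3/4}$.
\end{lemma}

\begin{proof}
Let $S\subset D$ with $|S|\le|D|/2$ have $b(S)$ boundary edges inside $D$. We claim that $|S|\le4b(S)^2$ and $|\partial S|\le13b(S)$. This is clear if $b(S)\ge\ell/2$. Otherwise, the rows and columns on which $\mathbf 1_S$ is constant all carry the same value and cover more than half of $D$, so this value is $0$. Then $S$ meets at most $b(S)$ rows and columns in total, and the claim follows.

By the coarea formula, $f-f_0=\int\pm\mathbf 1_{S_t}\,dt$, where $|S_t|\le|D|/2$, $b(S_t)\le\|\nabla f\|_0$, and $\int b(S_t)\,dt=\|\nabla f\|_1$. With the claim, this gives the first estimate. It also gives $\|f-\bar f\|_2\le\|f-f_0\|_2\le2\|\nabla f\|_1$, and hence the Lipschitz bound. Splitting each $S_t$ into components, we obtain
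$$\|g\|_*\lesssim\max_{S\subset D\text{ connected}}\frac{|\sum_{i\in S}g_i|}{|\partial S|}+\frac1\ell\Big|\sum_{i\in D}g_i\Big|.$$
After choosing a sign and a point of $S$, the first term is bounded by the largest of $2\ell^2$ maxima as in Lemma \ref{known}(iv). By Gaussian concentration, taking the largest adds at most $C\sqrt{\log(2\ell)}$ to the mean.
\end{proof}

For $k>0$, let
$$\mathcal W_k:=\{w\in\R^\Omega:\ \bar w=0,\ \|\nabla w\|_\infty\le1,\ \|\nabla w\|_p^p\le k\}.$$
Every $w\in\mathcal W_k$ satisfies $\|\nabla w\|_1\le k$.

\begin{lemma}\label{round}
Let $u\in\R^\Omega$.
\begin{enumerate}
\item[\rm(i)] If $3\sum_e\min\{1,|(\nabla u)_e|^p\}\le k$, then $u=v+w$ with $\|\nabla v\|_0\le k$ and $w\in\mathcal W_k$.
\item[\rm(ii)] Some integer-valued $v$ satisfies $\|u-v\|_\infty\le1$ and $\|\nabla v\|_p^p\le\|\nabla u\|_p^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_i:=\lfloor u_i+U\rfloor$ with a single $U$ uniform on $[0,1)$, and let $x:=(\nabla u)_e$. Then $(\nabla v)_e\in\{\lfloor x\rfloor,\lceil x\rceil\}$ has mean $x$, so Jensen's inequality gives (ii). Moreover, $|x-(\nabla v)_e|\le1$,
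$$\mathbb P((\nabla v)_e\ne0)\le\min\{1,|x|^p\},\quad\text{and}\quad\E|x-(\nabla v)_e|^p\le2\min\{1,|x|^p\}.$$
Thus $\|\nabla v\|_0+\|\nabla(u-v)\|_p^p\le k$ for some $U$. Adding a constant to $v$ gives (i).
\end{proof}

\subsection{The Two-Parameter Law}\label{res}

\begin{theorem}\label{main}
There is $C_0$, depending only on $d$, with the following property. Let $a\in(0,\infty]$, $p\in(0,1]$, $\tau\in[0,\infty)$, and $s\in\mathbb N$ with $C_0\le s\le n/C_0$. Let $\mathfrak M$ be as in \eqref{law} and let $\PSV$ be anisotropic or isotropic.
\begin{enumerate}
\item[\rm(i)] If $m\ge C_0\mathfrak M$, then, with probability at least $1-2e^{-m/2}$, all $X\in\mathcal X_{s,\tau}$ and all $Z$ with $\|Z\|_{\PSV}\le\|X\|_{\PSV}$ satisfy
\begin{equation}\label{stable}
\|Z-X\|_2\le e^{C_0(\gamma+sL/m)}\,\frac{\|\Phi(Z-X)\|_2}{\sqrt m},
\end{equation}
where $\gamma:=1/p$ if $d=1$ and $\gamma:=1$ otherwise. In particular, every such $X$ is the unique solution of \eqref{prob}.
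\item[\rm(ii)] If $m\le\mathfrak M/C_0$, then there is a nonrandom two-valued $X\in\mathcal X_{s,\tau}$ which, with probability at least $9/10$, is not a solution of \eqref{prob}.
\end{enumerate}
\end{theorem}

Since $R\le\Psi(x,R)\le R+x$, we obtain the following consequence.

\begin{corollary}\label{cor}
If $a\ge\tau^p$, and in particular for TV$_p$, the required number of measurements has order
$$s^{1-\frac p2}N^{\frac p2}\ \ (d=1),\qquad s\big(1+pL+\Lambda^{3/2}\big)\ \ (d=2),\qquad s(1+pL)\ \ (d\ge3).$$
\end{corollary}

\begin{remark}
\begin{enumerate}
\item[(i)] For $d=2$, $O(sL)$ measurements suffice for TV$_p$ exactly when $1-p\gtrsim L^{-2/3}$, and for TTV exactly when $\alpha\lesssim L^{-1/4}$.
\item[(ii)] If $\|y-\Phi X\|_2\le\epsilon$, then \eqref{stable} applies to any minimizer $Z$ under the constraint $\|y-\Phi Z\|_2\le\epsilon$, with $\|\Phi(Z-X)\|_2\le2\epsilon$.
\item[(iii)] The normalization $\|X\|_{\PSV}\le1/2$ used in \cite{PSV} forces $|(\nabla X)_e|^p\le a$ on every edge. It therefore leads to the regime of Corollary \ref{cor}, in which $a$ does not affect the order.
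\end{enumerate}
\end{remark}

\subsection{Proof of Theorem \ref{main}(i)}\label{up}

When $m\ll sL$, the matrix $\Phi$ is far from an isometry on gradient-sparse images. The following key proposition allows for this. It weighs the exponentially small lower bound on such images against the size of a remainder.

\begin{proposition}\label{escape}
Let $k\ge0$, $m\ge2k+8$, $\mathcal N\subset\R^\Omega$ be finite, and $\mathcal R\subset\R^\Omega$ be bounded. Define
$$H:=kL+ds+\log|\mathcal N|\quad\text{and}\quad\Delta:=90e^{2H/m}\big[\rad(\mathcal R)+\omega(\mathcal R)/\sqrt m\big].$$
With probability at least $1-2e^{-m/2}$, every $u\in\{v:\|\nabla v\|_0\le k\}+\mathcal N+\mathcal R$ with $\|u\|_2\ge\Delta$ satisfies $\|u\|_2\le30e^{2H/m}\|\Phi u\|_2/\sqrt m$.
\end{proposition}

\begin{proof}
There are at most $e^{kL}(1+e^{-L})^{dn}\le e^{kL+ds}$ sets of at most $k$ edges. The images whose gradient is supported in one such set, together with one point of $\mathcal N$, span a space of dimension at most $k+2$. Apply Lemma \ref{known}(ii) with $t:=e^{1+2H/m}$ to all these spaces. Outside an event of probability $e^{-m/2}$, we have $\|\Phi v\|_2\ge\frac1{15}e^{-2H/m}\sqrt m\|v\|_2$ on their union.

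By Lemma \ref{known}(i) and concentration, $\|\Phi z\|_2\le\omega(\mathcal R)+2\sqrt m\rad(\mathcal R)$ on $\mathcal R$, outside another such event. Hence
$$\|\Phi u\|_2/\sqrt m\ge\tfrac1{15}e^{-2H/m}\|u\|_2-3\rad(\mathcal R)-\omega(\mathcal R)/\sqrt m\ge\tfrac1{15}e^{-2H/m}(\|u\|_2-\Delta/2),$$
which proves the proposition.
\end{proof}

\begin{lemma}\label{cone}
Let $\tau\in\{0,1\}$, $X\in\mathcal X_{s,\tau}$, $h\ne0$, and $\|X+h\|_{\PSV}\le\|X\|_{\PSV}$. Let $\theta:=2\sqrt{d/s}\,\|h\|_2$ and $u:=h/\theta$. Then
$$\sum_e\min\{1,|(\nabla u)_e|^p/\alpha\}\le3ds.$$
\end{lemma}

\begin{proof}
Let $\phi(t):=\min\{t,\rho(t)\}$ if $\tau=1$, and $\phi:=\rho$ if $\tau=0$. For $x\ge\tau$ and $t\ge0$, we have $\rho(x)-\rho((x-t)_+)\le\phi(t)$. This follows from subadditivity and, when $t\le1\le x$, from $\rho(x)-\rho(x-t)\le1-\rho(1-t)\le t$.

A \emph{block} is one edge in the anisotropic case, and the set of edges starting at one pixel in the isotropic case. Let $|G|_B$ be the Euclidean norm of $G$ on the block $B$, and let $T$ be the set of blocks on which $\nabla X\ne0$. Since $|T|\le s$, $\|\nabla h\|_2\le\theta\sqrt s$, and $\phi$ is concave and increasing,
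$$\sum_{B\notin T}\rho(\theta|\nabla u|_B)\le\sum_{B\in T}\phi(|\nabla h|_B)\le s\phi(\theta).$$
If $\tau=1$ and $\theta\le1$, then $\rho(\theta t)/\phi(\theta)\ge\rho(t)$. Otherwise, this ratio equals $\rho_{a/\theta^p,p}(t)$, and $\alpha_{a/\theta^p}\le\alpha$. By \eqref{rho}, it is always at least $\frac12\min\{1,t^p/\alpha\}$. Thus $\sum_B\min\{1,|\nabla u|_B^p/\alpha\}\le3s$, and each block has at most $d$ edges.
\end{proof}

It remains to cover $\mathcal W_k$. For $d=1$, we must avoid paying a logarithm for the position of each jump.

\begin{lemma}\label{line}
Let $d=1$, $k>0$, and $J\in\mathbb N$. The set $\{w:\bar w=0,\ \|\nabla w\|_p^p\le k\}$ is covered by $e^{CJ/p}$ balls of radius $C\sqrt N(k/J)^{1/p}$.
\end{lemma}

\begin{proof}
By homogeneity we may take $k=J$. By Lemma \ref{round}(ii), and since subtracting the mean is a contraction, it suffices to cover the signals $v=\sum_jz_j\mathbf 1_{(x_j,N]}$ with nonzero integers $z_j$ satisfying $\sum_j|z_j|^p\le J$. Such a sum has at most $J$ terms, and $\prod_j|z_j|\le e^{J/p}$.

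Let $\nu(Q)$ be the number of $x_j$ in $Q$. Starting from $\Omega$, bisect an interval $Q$ whenever $|Q|>1$ and $\nu(Q)\sqrt{|Q|}>\sqrt{N/J}$. At most $\min\{2^i,J\sqrt{J2^{-i}}\}$ intervals of length $N2^{-i}$ are bisected, so the final partition has at most $CJ$ intervals.

For $x_j$ in a final interval $Q$, cut $Q$ from the left into pieces of $\lceil|Q|/z_j^2\rceil$ points, the last possibly shorter. Move $x_j$ to the right end of its piece, which is one of at most $z_j^2$ positions. The change in $v$ is supported in $Q$, has norm at most $\sqrt{|Q|}$, and vanishes if $|Q|=1$. All the changes in $Q$ together therefore have norm at most $\sqrt{N/J}$, and the total error is at most $C\sqrt N$.

There are at most $e^{CJ}$ choices of the partition and of the number of jumps in each interval. Given these, the number of choices of heights and new positions is at most
$$\sum_{(z_j)}\prod_jz_j^2\le e^{4J/p}\Big(\sum_{z\in\mathbb Z\setminus\{0\}}z^{-2}\Big)^J\le e^{CJ/p}.\qedhere$$
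\end{proof}

\begin{lemma}\label{chain}
Let $\varkappa\ge1$. Suppose that, for each integer $J\ge m$, a set $\mathcal K$ is covered by $e^{\varkappa J}$ balls of radius $\varepsilon m/J$. Then $\mathcal K\subset\mathcal N+\mathcal R$ with $\log|\mathcal N|\le\varkappa m$ and $\rad(\mathcal R)+\omega(\mathcal R)/\sqrt m\lesssim\varepsilon\sqrt\varkappa$.
\end{lemma}

\begin{proof}
Let $\pi_iw$ be a nearest center for $J=2^im$, and take $\mathcal N:=\pi_0\mathcal K$ and $\mathcal R:=\{w-\pi_0w:w\in\mathcal K\}$. Writing $w-\pi_0w=\sum_i(\pi_{i+1}w-\pi_iw)$ gives $\omega(\mathcal R)\lesssim\sum_i\varepsilon2^{-i}\sqrt{\varkappa2^im}$.
\end{proof}

For $d=2$, the main point is that averaging reduces the total variation at a rate set by $1-p$. For dyadic $\ell\le N$, define a coarse image by $w^{(\ell)}_B:=\ell^{-1}\sum_{i\in B}w_i$, where $B$ runs over the dyadic squares of side $\ell$. Then $\|w^{(\ell)}\|_2\le\|w\|_2$, and $g^{(\ell)}$ is again standard Gaussian.

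\begin{lemma}\label{coarse}
If $d=2$, $w\in\mathcal W_k$, and $\|w\|_2\lesssim\sqrt k$, then $\|\nabla w^{(\ell)}\|_1\lesssim k\ell^{-(1-p)/8}$.
\end{lemma}

\begin{proof}
Lemma \ref{round}(i), applied to $\ell^{1/4}w$, gives $w=v+z$ with
$$\|\nabla v\|_0\le3k\ell^{1/4},\qquad\|\nabla z\|_1\le3k\ell^{-(1-p)/4},\qquad\|\nabla v\|_1\le4k.$$
Each coarse edge corresponds to a rectangle made of two adjacent squares, and each fine edge lies in at most four such rectangles. Hence at most $12k\ell^{-1/4}$ rectangles contain more than $\sqrt\ell$ nonzero entries of $\nabla v$. By the Cauchy--Schwarz inequality, their coarse edges contribute at most $C\sqrt k\,\ell^{-1/8}\|w\|_2$. On each remaining rectangle, apply Lemma \ref{plane} to $v$ and to $z$. These rectangles contribute at most $C(\ell^{-1/2}\|\nabla v\|_1+\|\nabla z\|_1)$ in total.
\end{proof}

\begin{proposition}\label{cover}
Let $d\ge2$, $k\ge s$, and $L\ge1$. Then $\mathcal W_k\subset\mathcal N+\mathcal R$, where
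$$\log|\mathcal N|\lesssim kL,\qquad\rad(\mathcal R)\lesssim\sqrt k,\qquad\omega(\mathcal R)\lesssim k\big(\sqrt L+\Lambda^{3/4}\mathbf 1_{\{d=2\}}\big).$$
\end{proposition}

\begin{proof}
By the Poincar\'e inequality, a Haar coefficient of $w$ on a cube of side $\ell$ is at most $C\ell^{1-d/2}$ times the total variation of $w$ in that cube. For $d\ge3$, the coefficients of $w\in\mathcal W_k$ thus have $\ell_1$ norm at most $Ck$. By this and Lemma \ref{known}(iii), for every $d\ge2$ the $j$-th largest coefficient is at most $Ck/j$.

Rounding the coefficients toward zero to integers causes an error of at most $C\sqrt k$. The rounded vector has at most $Ck$ nonzero entries, whose product has modulus at most $e^{Ck}$. There are at most $e^{CkL}$ supports and, counting as in Lemma \ref{line}, at most $e^{Ck}$ such vectors on each. Hence $\mathcal W_k$ contains a $C\sqrt k$-net $\mathcal N$ of the required size. We take $\mathcal R:=\{w\in2\mathcal W_{2k}:\|w\|_2\le C\sqrt k\}$ and estimate its width.

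If $d\ge3$, split the Haar coefficients of $g$ at the level $2\sqrt L$. The small ones contribute at most $Ck\sqrt L$. The large ones have expected squared norm at most $Cne^{-L}=Cs$, and so contribute at most $Ck$.

If $d=2$, let $r:=2^{\lceil\Lambda\rceil}$, $\ell_i:=\min\{r^i,N\}$, and $I:=\lceil L/\Lambda\rceil$. Let $\Pi_i$ average over the dyadic squares of side $\ell_i$. The rank of $\Pi_I$ is at most $s$, so $\Pi_Ig$ contributes at most $Ck$. For $i<I$ with $\ell_i<N$,
$$\langle g,(\Pi_i-\Pi_{i+1})w\rangle=\sum_Q\big\langle g^{(\ell_i)}|_Q,\ w^{(\ell_i)}|_Q-\overline{w^{(\ell_i)}|_Q}\big\rangle,$$
where the squares $Q$ tile the coarse grid and have side at most $r$.

By Lemma \ref{plane}, there is $\lambda\lesssim\Lambda^{3/4}+\sqrt L$ such that $\|g^{(\ell_i)}|_Q\|_*>\lambda$ has probability at most $e^{-2L}$. Let $\xi_i$ be the norm of $g^{(\ell_i)}$ on the squares where this happens. By the Cauchy--Schwarz inequality, $\E\xi_i^2\le2nr^{-2i}e^{-L}=2sr^{-2i}$. The last display is at most $\lambda\|\nabla w^{(\ell_i)}\|_1+\xi_i\|w\|_2$, so Lemma \ref{coarse} yields
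$$\omega(\mathcal R)\lesssim k+\lambda k\sum_{0\le i<I}r^{-i(1-p)/8}.$$
If $\Lambda=L$, the sum has one term. Otherwise $r^{1-p}\ge2$, and the sum is again bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
We may assume $\tau\in\{0,1\}$. Let $b\ge1$, $k:=9dbs$, and $\eta:=(\alpha/b)^{1/p}$. Any $u$ from Lemma \ref{cone} has norm $u_0:=\sqrt{s/(4d)}$. By Lemma \ref{round}(i) applied to $u/\eta$, it lies in $\{v:\|\nabla v\|_0\le k\}+\eta\mathcal W_k$. In view of Proposition \ref{escape}, it suffices to cover $\eta\mathcal W_k$ so that $H/m\lesssim\gamma+L/\mu$ and $(\Delta/u_0)^p\le1$.

If $d=1$, take $b=1$. Lemmas \ref{line} and \ref{chain} give $H\lesssim sL+m/p$ and
$$\Delta\lesssim e^{2H/m}p^{-1/2}\sqrt N\,(9\alpha/\mu)^{1/p}.$$
Thus $(\Delta/u_0)^p\le CR_1e^{CpL/\mu}/\mu$. By Lemma \ref{psi}(i), this is at most $1$ for large $C_0$.

If $d\ge2$, let $R':=\alpha^2\Lambda^{3/2}\mathbf 1_{\{d=2\}}$. Proposition \ref{cover} gives $H\lesssim bsL$ and, after absorbing $1+\sqrt{kL/m}$ into the exponential,
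$$\Delta/u_0\le Ce^{CbL/\mu}\,\eta\sqrt b\,\big(1+\alpha^{-1}\sqrt{bR'/\mu}\big).$$
Using $y^p\le y$ for $y\ge1$, we obtain
$$(\Delta/u_0)^p\le Cb^{-1/2}\alpha e^{CbpL/\mu}+C\big(R'e^{2CbpL/\mu}/\mu\big)^{1/2},$$
where $C$ does not depend on $b$. Let $K\ge2Cb$ and $C_0\ge2K$. From $\mu\ge2K\Psi(pL,\alpha pL)$, we get $e^{KpL/\mu}\le1+1/\alpha$, so the first term is at most $2Cb^{-1/2}$. By Lemma \ref{psi}(i), the second is at most $CK^{-1/2}$. Choosing $b$, then $K$, and then $C_0$ large finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}(ii)}\label{low}

We build a competitor in two stages. A few spikes shrink the residual exponentially, and many small jumps then remove it exactly. The two gains multiply, which produces the logarithm in \eqref{law}. When $\tau=1$, \eqref{rho} and H\"older's inequality give
\begin{equation}\label{cost}
P(G)\le\min\big\{\|G\|_0+\|G\|_1,\ \alpha^{-1}\|G\|_0^{1-p}\|G\|_1^p\big\}.
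\end{equation}
In the next two lemmas, $y\in\R^m$ is fixed, and $Z$ depends only on $y$ and on the columns of $\Phi$ indexed by the pixels named in the statement.

\begin{lemma}\label{greedy}
Let $m\ge3$ and $J\in\mathbb N$. Given at least $3Je^{L/4}$ pixels, there is $Z$, supported on $J$ of them, such that
$$\E\|y-\Phi Z\|_2^p\le e^{-pJL/(8m)}\|y\|_2^p\quad\text{and}\quad\E\|Z\|_1\le\sqrt{3J/m}\,\|y\|_2.$$
\end{lemma}

\begin{proof}
Let $\sigma$ be the sine of the angle between a Gaussian vector and a fixed line in $\R^m$. Then $\sigma^2$ is distributed as $\chi/(\chi+g_1^2)$, where $\chi\sim\chi^2_{m-1}$ is independent of $g_1,g_2$. We have
$$\frac\chi{\chi+g_1^2}\cdot\frac\chi{\chi+g_2^2}\le\frac\chi{\chi+g_1^2+g_2^2},$$
and the right side has distribution function $x^{(m-1)/2}$. Hence $\mathbb P(\sigma\le t)\ge t^{2m}/2$ for $t\in[0,1]$. The minimum $\sigma_*$ of $B:=\lceil2e^{L/4}\rceil$ independent copies therefore satisfies $\E\sigma_*^{2m}\le2/B$. By Jensen's inequality, $\E\sigma_*^p\le e^{-pL/(8m)}$.

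At each of $J$ steps, take $B$ new columns and select the one, $\varphi_j$, with the smallest sine against the current residual. Subtract from the residual its orthogonal projection $z_j\varphi_j$. The coefficients $z_j$ define $Z$, and the first estimate follows. By Pythagoras' theorem, $\sum_jz_j^2\|\varphi_j\|_2^2\le\|y\|_2^2$, so $\|Z\|_1\le\|y\|_2(\sum_j\|\varphi_j\|_2^{-2})^{1/2}$. The selection uses only directions, and hence $\E\|\varphi_j\|_2^{-2}=1/(m-2)\le3/m$. This gives the second estimate.
\end{proof}

\begin{lemma}\label{finish}
Let $\tau=1$.
\begin{enumerate}
\item[\rm(i)] Given $2m+1$ disjoint sets of $\lambda$ pixels, each with at most $2d$ boundary edges, there is $Z$ with $\Phi Z=y$ and
$$\E P(\nabla Z)\lesssim\min\big\{m+\|y\|_2/\sqrt\lambda,\ \alpha^{-1}m^{1-p}(\|y\|_2/\sqrt\lambda)^p\big\}.$$
\item[\rm(ii)] Let $d=2$, $m\le ne^{-L/3}$, and let $\Lambda$ exceed a suitable constant. On an event of probability at least $0.99$ that does not depend on $y$, there is $Z$ supported in $\{i:i_1>N/2\}$ with $\Phi Z=y$ and
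$$P(\nabla Z)\lesssim\alpha^{-1}m^{1-p}\Lambda^{-3/4}\|y\|_2^p.$$
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), call the sets $S_j$. The vectors $\Phi\mathbf 1_{S_j}/\sqrt\lambda$ form an $m\times(2m+1)$ standard Gaussian matrix $G$, and $\E(GG^T)^{-1}=m^{-1}\mathrm{Id}$. The least norm solution of $Gz=y$ thus satisfies $\E\|z\|_1\le\sqrt3\|y\|_2$. Apply \eqref{cost} to the gradient of $Z:=\sum_jz_j\mathbf 1_{S_j}/\sqrt\lambda$.

For (ii), let $r:=\lfloor e^{\Lambda/8}\rfloor$ and place $m$ disjoint squares of side $2r+1$ in the given half of $\Omega$. Let $\mathcal R$ consist of the images $m^{-1}\sum_j\mathbf 1_{S_j}/|\partial S_j|$, where $S_j$ is a nonempty subset of the $j$-th square. Then $\rad(\mathcal R)\le1/(4\sqrt m)$ and, by Lemma \ref{known}(iv), $\omega(\mathcal R)\gtrsim\Lambda^{3/4}$.

By Lemma \ref{known}(i) and concentration, with probability at least $1-e^{-8}$ the support function of $\Phi\mathcal R$ is at least $\omega(\mathcal R)-5/4\ge c\Lambda^{3/4}$ on the unit sphere. Then $\Phi(\operatorname{conv}\mathcal R)$ contains the centered ball of that radius. Hence $y=\Phi Z$ with $\|\nabla Z\|_1\lesssim\Lambda^{-3/4}\|y\|_2$ and $\|\nabla Z\|_0\lesssim mr^2$. Since $1-p\le1/\Lambda$, both $r^{1-p}$ and $\Lambda^{1-p}$ are at most $2$, and \eqref{cost} gives the assertion.
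\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
If $\tau=0$, pass to the subclass with $\tau^p=\min\{a,1\}$, which changes $\mathfrak M$ by a factor of at most $4$. We may therefore assume $\tau=1$. We fix small constants $\varepsilon$ and $\mu_0$, then a large $K$, and finally a large $C_0$. Note that $m\le\mathfrak M\lesssim se^{L/2}$, so $m\le ne^{-L/3}$.

Let $X$ be the indicator of $s_0:=\lfloor s/(2d)\rfloor$ pairwise nonadjacent pixels in $\{i_1\le N/4\}$. Then $X\in\mathcal X_{s,1}$. For both versions of the penalty, $\|X\|_{\PSV}\ge s_0$ and $\|Z\|_{\PSV}\le P(\nabla Z)$. We construct $Z$ with $\Phi Z=\Phi X$ as a sum of images, and call $P(\nabla\,\cdot)$ their \emph{cost}. By subadditivity and Markov's inequality, it suffices to make the total expected cost at most $s_0/100$, restricted to the event of Lemma \ref{finish}(ii) when that is used.

Start with the residual $y_0:=\Phi X$, for which $\E\|y_0\|_2^2\le ms$. A \emph{round} applies Lemma \ref{greedy} to the current residual, with $J:=\lfloor\varepsilon s\rfloor$ and new pixels in $\{N/4<i_1\le N/2\}$. There is room for $e^{L/2}$ rounds. The residual after $i$ rounds satisfies
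$$\E\|y_i\|_2^p\le(ms)^{p/2}t^i,\qquad t:=e^{-\varepsilon pL/(16\mu)}\le e^{-pL/(K\mu)}.$$
By \eqref{cost}, the first round has expected cost at most $C\sqrt\varepsilon\,s$. For $i\ge1$, round $i+1$ has expected cost at most $Cst^i/\alpha$. We remove the last residual by Lemma \ref{finish}, using the independent columns in $\{i_1>N/2\}$. Since $\Psi$ is subadditive, one of the following cases occurs. We use the first that applies, so that $m\ge\mu_0s\ge3$ whenever rounds are run.

\emph{Case 1: $\mu\le\mu_0$.} Run no round and use Lemma \ref{finish}(i) with $\lambda=1$. The expected cost is at most $C(m+\sqrt{ms})\le C\sqrt{\mu_0}\,s$.

\emph{Case 2: $\mu\le\Psi(pL,\alpha pL)/K$.} Here $t\le(1+1/\alpha)^{-\varepsilon K/16}\le\alpha/K$. Run $I:=1+\lceil\log_2(1+\mu)\rceil\lesssim L$ rounds and use Lemma \ref{finish}(i) with $\lambda=1$. The expected cost after the first round is at most
$$\frac{Cs}\alpha\Big(\sum_{i\ge1}t^i+\mu^{1-p/2}t^I\Big)\lesssim\frac{st}\alpha\le\frac sK.$$

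\emph{Case 3: $d=1$ and $\mu\le\Psi(pL,R_1)/K$.} Run one round and use Lemma \ref{finish}(i) with intervals of length $\lambda\asymp N/m$. By Lemma \ref{psi}(ii), the last step has expected cost at most
$$C\alpha^{-1}m(s/N)^{p/2}t=Cs\mu t/R_1\le Cs/K.$$

\emph{Case 4: $d=2$ and $\mu\le\Psi(pL,R')/K$, where $R':=\alpha^2\Lambda^{3/2}$.} Since Case 2 fails, $R'>\alpha pL$, and so $pL<\Lambda^{3/2}$. Thus $K\mu_0\le K\mu\le R'+pL\le2\Lambda^{3/2}$. It follows that $\Lambda$ is large and that $\mu^{(1-p)/2}\le\Lambda^{1-p}\le2$. Run one round and use Lemma \ref{finish}(ii). By Lemma \ref{psi}(ii), the last step has expected cost at most
$$C\alpha^{-1}s\mu^{1-p/2}\Lambda^{-3/4}t\le Cs\sqrt{\mu t/R'}\le Cs/\sqrt K.$$

In every case the total is at most $Cs(\sqrt\varepsilon+\sqrt{\mu_0}+K^{-1/2})\le s_0/100$. This finishes the proof of Theorem \ref{main}.
\end{proof}

\section{Signals with Separated Jumps}\label{s3}

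The hard images above consist of isolated pixels, and decreasing $a$ never increases $\mathfrak M$. We now show that signals with long constant pieces behave differently.

\subsection{A Non-Monotone Dependence on the Scale}

Let $d=1$ and $\tau=1$. We call $X\in\{0,1\}^N$ \emph{$s$-separated} if it has exactly $s$ jumps and each of its constant pieces has length at least $N/(8s)$.

\begin{theorem}\label{sep}
For any $p\in(0,1)$, there is $C_0$, depending only on $p$, with the following property. Let $a\in(0,\infty]$, $\max\{C_0,\log N\}\le s\le N/C_0$, and let $X$ be $s$-separated. Define
$$\mathfrak M':=s\left[1+\frac L{(a+1)\log(1+L/a)}\right],$$
with $\mathfrak M':=2s$ if $a=\infty$.
\begin{enumerate}
\item[\rm(i)] If $m\ge C_0\mathfrak M'$, then $X$ is the unique solution of \eqref{prob} with probability at least $1-2e^{-m/2}$.
\item[\rm(ii)] If $m\le\mathfrak M'/C_0$, then, with probability at least $9/10$, $X$ is not a solution of \eqref{prob}.
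\end{enumerate}
\end{theorem}

\begin{remark}
We have $\mathfrak M'\asymp s$ both for $a\le s/N$ and for $a\ge L$. In particular, TV$_p$ needs no logarithmic factor. For $a\asymp1$, however, $\mathfrak M'\asymp sL/\log L$. The reason is that a bounded penalty lets a competitor use very tall spikes at a bounded price.
\end{remark}

\subsection{Proof of Theorem \ref{sep}}

We first show that every competitor is close to a copy of $X$ with shifted jumps.

\begin{lemma}\label{shift}
Let $X$ be $s$-separated, $Z=X+h$ with $h\ne0$, and $P(\nabla Z)\le s$. Let $\theta\in2^{\mathbb Z}$ satisfy $\theta\le\|h\|_2/\sqrt N<2\theta$. Then one can move the jumps of $X$ across disjoint intervals of total length at most $16\theta^2N$ to obtain $X'$ with
$$P\big(\nabla(Z-X')/\theta\big)\lesssim s.$$
If $\theta\ge1$, one can take $X'=X$.
\end{lemma}

\begin{proof}
The last assertion follows from $P(\nabla h)\le2s$. Let $\theta<1$. In the $j$-th constant piece of $X$, $0\le j\le s$, choose a point $i_j$ where $|h|$ is smallest. For $1\le j\le s$, let $I_j$ be the set of edges between $i_{j-1}$ and $i_j$, and let $\delta_j:=|h_{i_{j-1}}|+|h_{i_j}|$. Separation gives $\sum_j\delta_j\le32s\theta$. The sum of $\nabla Z$ over $I_j$ is within $\delta_j$ of the $j$-th jump $\varsigma_j=\pm1$ of $X$.

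Let $\pi_j$ be the sum of $\rho((\nabla Z)_e)$ over $I_j$, and let $\beta_j$ be the part of this sum with $|(\nabla Z)_e|\le3/4$. We have $\rho(t)\ge\min\{1,|t|\}$ for all $t$. For $|t|\le3/4$, we also have $\rho(t)-|t|\ge c_p\rho(t)$, where $c_p:=1-(3/4)^{1-p}\in(0,1/4)$. Hence $\pi_j\ge1-\delta_j+c_p\beta_j$. Setting $\kappa_j:=\pi_j-1+2\delta_j$, we obtain
\begin{equation}\label{excess}
\kappa_j\ge\delta_j+c_p\beta_j\quad\text{and}\quad\sum_j\kappa_j+\sum_{e\notin\bigcup_jI_j}\rho((\nabla Z)_e)\le64s\theta.
\end{equation}

Call $j$ \emph{good} if $\kappa_j\le c_p/8$. Then $\beta_j\le1/8$, $\delta_j\le1/32$, and $1-\delta_j\le\pi_j<3/2$. Thus exactly one edge $e_j\in I_j$ has $|(\nabla Z)_{e_j}|>3/4$, and $|(\nabla Z)_{e_j}-\varsigma_j|\le\delta_j+\beta_j$. Define $X'$ by moving the $j$-th jump to $e_j$ for each good $j$, and let $f:=Z-X'$. For good $j$, we have $|f|\le\delta_j+\beta_j\le1/2$ between $i_{j-1}$ and $i_j$. So $|h|\ge1/2$ wherever $X'\ne X$, which bounds the total shift by $4\|h\|_2^2\le16\theta^2N$.

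For any other $j$, the sum of $\rho((\nabla f)_e)$ over $I_j$ is at most $\pi_j+1\lesssim\kappa_j$. With $S:=\{e_j:j\text{ good}\}$, \eqref{excess} now gives
$$\sum_{e\in S}|(\nabla f)_e|+\sum_{e\notin S}\rho((\nabla f)_e)\lesssim s\theta.$$
To conclude, use $\rho(t/\theta)\le1+|t|/\theta$ on $S$ and $\rho(t/\theta)\le\rho(t)/\theta$ off $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sep}]
Let $x:=L/(a+1)$, so that $\mathfrak M'=s[1+\Psi(x,\alpha)]$.

To prove (i), let $h,\theta,X'$ be as in Lemma \ref{shift} and $u:=h/\theta$, so that $\|u\|_2\ge\sqrt N$. We have $\rho(t)\ge(a+1)/2$ if $|t|^p\ge a$, and $\rho(t)\ge|t|^p/(2\alpha)$ otherwise. Splitting the jumps of $(Z-X')/\theta$ accordingly gives
$$u=v+w+(X'-X)/\theta,\qquad\|\nabla v\|_0\lesssim\frac s{a+1},\quad\bar w=0,\quad\|\nabla w\|_p^p\lesssim\alpha s.$$
If $a\le1$, we absorb the last term of $u$ into $v$.

If $a>1$, then $\alpha\ge1/2$ and we cover the set of all possible last terms. Only $C\log N\le Cs$ values of $\theta$ allow a nonzero term. Given $J\ge m$, let $\varepsilon:=(s/J)^{1/p}$ and round each shift toward zero to a multiple of $\lceil\varepsilon^2\theta^2N/s\rceil$. The error is at most $\varepsilon\sqrt N$. For each $\theta$, the outcome is coded by a vector in $\mathbb Z^s$ of $\ell_1$ norm at most $16s/\varepsilon^2$. There are thus at most $Cs(C/\varepsilon^2)^s\le e^{CJ}$ outcomes.

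By this and Lemma \ref{line}, in both cases $u-v$ lies in a fixed set which, for every $J\ge m$, is covered by $e^{CJ}$ balls of radius $C\sqrt N(\alpha s/J)^{1/p}$. Apply Lemma \ref{chain} and Proposition \ref{escape}. We obtain $H\lesssim sx+m$ and
$$(\Delta/\sqrt N)^p\le C\alpha e^{Cx/\mu}/\mu,$$
which is at most $1$ by Lemma \ref{psi}(i). Hence $\Phi u\ne0$ for all such $u$, which proves (i).

To prove (ii), let $y_0:=\Phi X$, so that $\E\|y_0\|_2^2\le mN$. The columns indexed by the zeros of $X$ are independent of $y_0$. These zeros contain at least $s/2$ intervals of length at least $N/(8s)$. We reserve their left halves for Lemma \ref{greedy}. Since $m\le s(2+L)$, their right halves contain $2m+1$ disjoint intervals of a common length $\lambda\asymp N/(m+s)$.

If $\mu\le\mu_0$ for a small constant $\mu_0$, Lemma \ref{finish}(i) removes $y_0$ at expected cost at most $C\sqrt{\mu_0}\,s\le s/100$. Otherwise, $\mu_0<\mu\le\Psi(x,\alpha)/K\le(1+x)/K$, where $K$ can be made large by the choice of $C_0$. Then $x\ge4$, so $a<\infty$ and $s\ge L\ge4(a+1)$. Apply Lemma \ref{greedy} with
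$$J:=\Big\lfloor\frac s{4(a+1)}\Big\rfloor\ge\frac s{8(a+1)}.$$
As $\rho\le a+1$, these spikes cost at most $s/2$. By Lemmas \ref{finish}(i) and \ref{psi}(ii), removing the residual has expected cost at most
$$C\alpha^{-1}m^{1-p}[m(m+s)]^{p/2}e^{-px/(64\mu)}\le C\mu_0^{-1/2}s/K\le s/100.$$
In both cases, Markov's inequality shows that the total cost is less than $s=P(\nabla X)$ with probability at least $9/10$. This finishes the proof of Theorem \ref{sep}.
\end{proof}

\section{Conclusions}\label{s4}

We have determined the order of the number of Gaussian measurements needed by the $\PSV$ minimization in every dimension, uniformly in both parameters. The exponent sets the power of $N$ on a line and the number of scales that matter in the plane. The scale acts through $a/(a+\tau^p)$ and improves the worst-case order only when $a\ll\tau^p$. For separated unit jumps and $p<1$, a scale of order one is worse than either extreme by an unbounded factor.

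These results concern global minimizers, and we have not optimized the constants. The lower bounds apply to any method that solves \eqref{prob} exactly. Whether the iteratively re-weighted algorithm of \cite{PSV} attains the upper bounds remains open.

\end{document}
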